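# When the Sample Approximation of a Bilevel Quantile Problem with Smooth Random Costs and an Interior Optimum Converges at Every Reliability Level

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider the bilevel linear problem with quantile criterion and a random cost vector of the Follower. Its sample approximation is known to converge outside a countable set of reliability levels. We determine exactly when this exceptional set can be dropped for all problems with an interior optimal strategy. We assume that the costs have a smooth positive density on an affine subspace that is invariant under the Leader's shifts. In the main case, the Leader's shifts and the noise fill the same proper subspace of dimension at least two. Convergence then always holds if and only if all linear forms of the noise satisfy Pearson's differential equation with one common quadratic form. If the noise has independent coordinates or finite moments of all orders, this means that it is normal. For every non-Pearson law in this case and every finite set of levels, we construct one problem whose approximation fails at each of these levels with limiting probability 1/2, the largest possible.

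Keywords: *bilevel problem, quantile criterion, sample average approximation, maximum principle, characterization of the normal distribution*

## INTRODUCTION

In a bilevel problem, a Leader chooses a strategy and a Follower responds optimally [1]. When the Follower's costs are random, the Leader may minimize a quantile of the resulting loss [2]. In computations, this quantile is replaced by its sample estimate, and one needs to know whether the replacement is legitimate at the prescribed reliability level $\alpha$.

Ivanov [3] studied this question for a linear Follower with cost vector $A_2u+X$, where $u$ is the Leader's strategy and $X$ is random. He used a theorem of [4] which requires that a probability strictly above $\alpha$ be attainable at an almost optimal loss. He proved that this requirement fails for at most countably many $\alpha$. This does not settle convergence at any particular level, such as $0.95$.

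Conditions of the same kind are imposed as assumptions in [5] and in later work such as [6]. The guarantees of [7] avoid them by changing the level in the sampled problem. For shifts of a convex set under a log-concave law, Prékopa's theorem [8] excludes positive nonglobal local maxima of the probability. Henrion [9] bounds the gradient of a normal distribution function from below. In the bilevel problem, however, the Leader's success event is a generally nonconvex union of cones, so these results do not apply.

We find exactly how far the result of [3] can be improved by assumptions on $A_2$ and $X$. Let $V\ne\{0\}$ be the range of $A_2$, and let $X$ have a smooth positive density on an affine subspace $\Lambda\subset\mathbb R^m$ with $\Lambda+V=\Lambda$. We prove that the approximation converges at every level, in every problem with an interior optimal strategy, in precisely three cases:

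- $V=\mathbb R^m$;
- $\Lambda=V$ is a line;
- $\Lambda=V$ and $X$ belongs to a finite-parameter family, which we call Pearson vectors.

The third case contains the normal and Student laws. If $\Lambda=V$, $2\le\dim V<m$, and the law is outside this family, then any finitely many prescribed levels are exceptional in a single problem. To our knowledge, neither this classification nor the convergence statement for normal noise has appeared before.

Several ingredients are classical. The one-dimensional equation is Pearson's [10]. Our equation (4) reduces to the heat equation for normal laws, and to an extension equation of the type used in [11] for Student laws. Singling out the Gaussian kernel by a maximum principle has a precedent in scale-space theory [12, 13], which concerns arbitrary images and a varying scale. Here the scale is fixed and the only images are cones. Proposition 4 uses the familiar replacement of a fractional function by a rapidly oscillating set.

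Section 1 contains the definitions. Section 2 characterizes the laws for which the probability of a shifted cone obeys a maximum principle. Section 3 gives the main theorems, and Section 4 gives two explicit examples.

## 1. STATEMENT OF THE PROBLEM

Let $U\subset\mathbb R^n$ and $Y\subset\mathbb R^m$ be nonempty polytopes. Let $A_2,C\in\mathbb R^{m\times n}$, $f\in\mathbb R^m$, and $c_1\in\mathbb R^n$. The Follower's optimal set and the Leader's total loss are

$$Y^*(u,x)=\operatorname*{Arg\,min}_{y\in Y}\,(A_2u+x)^\top y,\qquad \Psi(u,x)=c_1^\top u+\min_{y\in Y^*(u,x)}(f+Cu)^\top y.$$

Put $P_\psi(u)=\mathbf P\{\Psi(u,X)\le\psi\}$. For $\alpha\in(0,1)$, the Leader's problem is

$$\psi^*=\min_{u\in U}\min\{\psi\mid P_\psi(u)\ge\alpha\}.\tag{1}$$

Let $X_1,X_2,\dots$ be independent copies of $X$. Replacing $P_\psi(u)$ in (1) by the frequency among $X_1,\dots,X_N$ gives the sample approximation, with optimal value $\psi_N$ and an optimal strategy $u_N$. The function $\Psi$ is jointly lower semicontinuous, and all these minima are attained [3].

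**Remark 1.** In [3], $Y$ lies in the nonnegative orthant. All our examples have $C=0$, so translating $Y$ into the orthant only adds a constant to the loss.

Put $V=A_2\mathbb R^n$ and $r=\dim V$, and suppose that $r\ge1$. Our smoothness assumption is the following.

**(S)** *The vector $X$ is concentrated on an affine subspace $\Lambda\subset\mathbb R^m$ with $\Lambda+V=\Lambda$. On $\Lambda$ it has a positive $C^2$ density $\rho$ whose derivatives of orders one and two are integrable.*

For $\Lambda=\mathbb R^m$, the law is absolutely continuous. The case $\Lambda=V$ means that the Follower's cost is $A_2(u+\xi)$ for a random vector $\xi$. For example, the Leader sets prices, the Follower perceives them with an error, and the Leader's loss includes an unpriced by-product of the Follower's activity.

**Definition 1.** The pair $(A_2,X)$ is *regular* if $\psi_N\to\psi^*$ in probability for all $U,Y,f,C,c_1$, and $\alpha$ for which (1) has an optimal strategy in the interior of $U$.

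**Definition 2.** A random vector $X$ in $V$ is a *Pearson vector* if there are $\mu\in V$ and a quadratic form

$$Q(\theta,s)=\theta^\top G\theta+2s\,g^\top\theta+\gamma s^2,\qquad(\theta,s)\in V\times\mathbb R,$$

with the following property. For every $\theta\ne0$, we have $Q(\theta,\cdot)>0$, and $\theta^\top(X-\mu)$ has a $C^1$ density $\rho_\theta$ such that

$$Q(\theta,s)\rho_\theta'(s)+s\rho_\theta(s)=0,\qquad s\in\mathbb R.\tag{2}$$

By the Cramér–Wold theorem, $\mu$ and $Q$ determine the law. A nondegenerate normal law with covariance $G$ has $Q=\theta^\top G\theta$. The multivariate Student law with scale matrix $S$ and $\nu>0$ degrees of freedom has $Q=(\nu\theta^\top S\theta+s^2)/(\nu+1)$.

## 2. PROPERTIES OF THE PROBABILITY OF A SHIFTED CONE

In this section, $X$ takes values in $V$, which we identify isometrically with $\mathbb R^r$. For $K\subset V$, put

$$p_K(a)=\mathbf P\{X-a\in K\},\qquad a\in V.$$

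Polyhedral cones are closed and have apex $0$. We write $\langle\cdot,\cdot\rangle$ for the trace product of symmetric matrices.

**Proposition 1.** *Let $X$ be a Pearson vector, and let $K$ be a finite union of polyhedral cones. Then $p_K$ has no local maximum, strict or not, with value in $(0,1)$.*

*Proof.* After a translation, $\mu=0$. We first show that $p=p_K$ satisfies

$$\langle G+ga^\top+ag^\top+\gamma aa^\top,\nabla^2p(a)\rangle+a^\top\nabla p(a)=0\tag{3}$$

in the sense of distributions. For a bounded Borel function $\varphi$ and $t>0$, put $R(a,t)=\mathbf E\varphi(tX-a)$. We claim that, again in the sense of distributions,

$$t^2\big[\langle G,\nabla^2R\rangle-2g^\top\nabla\partial_tR+\gamma\partial_t^2R\big]+t\big[(2\gamma-1)\partial_tR-2g^\top\nabla R\big]=0,\tag{4}$$

where $\nabla$ acts on $a$.

Suppose first that $\varphi(x)=h(\theta^\top x)$ with $\theta\ne0$ and $h\in C_c^\infty(\mathbb R)$. Multiply (2) by $t\,h'(ts-\theta^\top a)$ and integrate by parts. With $Z=\theta^\top X$, we obtain

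$$\mathbf E\Big[t^2Q(\theta,Z)h''+t\big(2g^\top\theta+(2\gamma-1)Z\big)h'\Big]=0,$$

where $h'$ and $h''$ are evaluated at $tZ-\theta^\top a$. This is (4), since compact support permits differentiation under the expectation.

The functions $\varphi$ satisfying (4) form a linear space closed under bounded pointwise limits. This space therefore contains all trigonometric polynomials. By the functional monotone class theorem, it contains every bounded Borel function.

Now take $\varphi=\mathbf 1_K$. Since $K$ is a cone, $R(a,t)=p(z)$ with $z=a/t$. Hence

$$t\nabla R=\nabla p,\qquad t^2\nabla^2R=\nabla^2p,\qquad t\partial_tR=-z^\top\nabla p,$$
$$t^2\nabla\partial_tR=-\nabla p-(\nabla^2p)z,\qquad t^2\partial_t^2R=z^\top(\nabla^2p)z+2z^\top\nabla p.$$

Substitution into (4) gives (3).

The leading matrix in (3) has quadratic form $Q(\theta,\theta^\top a)$, which is positive definite. Thus (3) is elliptic with polynomial coefficients. The function $p$ is continuous because hyperplanes have probability zero, so $p$ is real analytic [14, Theorem 8.6.1]. If $p$ has a local maximum, Hopf's strong maximum principle [15, Theorem 3.5] makes it constant nearby, and hence everywhere.

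If this constant belongs to $(0,1)$, both $K$ and its complement have interior points. As $\lambda\to+\infty$, we have $p(-\lambda x)\to1$ for $x$ interior to $K$, and $p(-\lambda x)\to0$ for $x\notin K$. This contradiction proves Proposition 1. □

**Proposition 2.** *A Pearson vector is normal if it has finite moments of all orders, or if two of its nonzero linear forms are independent. A centrally symmetric Pearson vector has a normal or a Student law.*

*Proof.* Take $\mu=0$. By continuity $Q\ge0$, so $\gamma\ge0$. If $\gamma=0$, then $g=0$, and (2) shows that $X$ is normal.

Let $\gamma>0$. By (2), $\rho_\theta(s)$ has order $|s|^{-1/\gamma}$ at infinity. Thus $\gamma<1$, and some moments are infinite. If $X$ is symmetric, its center is $0$, because $0$ is the unique mode of every $\rho_\theta$. Then $g=0$, and $\rho_\theta$ is proportional to $(\theta^\top G\theta+\gamma s^2)^{-1/(2\gamma)}$. This is a Student law with $\nu=1/\gamma-1$.

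It remains to exclude independent nonzero forms $e_1^\top X$ and $e_2^\top X$ when $\gamma>0$. By (4), for $\theta\neq0$ the function $\chi(t)=\mathbf Ee^{it\theta^\top X}$ satisfies

$$t^2\big[\gamma\chi''+2i(g^\top\theta)\chi'-(\theta^\top G\theta)\chi\big]+t\big[(2\gamma-1)\chi'+2i(g^\top\theta)\chi\big]=0$$

for $t>0$. In particular, it is smooth there. Let $\chi_j$ be the characteristic function of $e_j^\top X$, and put $\zeta_j=\chi_j'/\chi_j$ in a punctured neighborhood of $0$. Divide the equation by $\chi$, and take $t=1$ and $\theta=s_1e_1+s_2e_2$ with small nonzero $s_1,s_2$. Subtracting the corresponding equations for $s_1e_1$ and $s_2e_2$ yields

$$\big(\gamma\zeta_1(s_1)+ig^\top e_1\big)\big(\gamma\zeta_2(s_2)+ig^\top e_2\big)=\gamma\,e_1^\top Ge_2-(g^\top e_1)(g^\top e_2).$$

Hence one of the $\zeta_j$ is a constant $\zeta$, and $\chi_j(s)=e^{\zeta s}$ on both sides of $0$. Since $|\chi_j|\le1$, we get $|\chi_j|=1$ near $0$. This is impossible for a law with a density, which proves Proposition 2. □

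We turn to the converse of Proposition 1. Its first step uses only half-spaces.

**Proposition 3.** *Let* (S) *hold with $\Lambda=V$ and $r\ge2$, and suppose that $X$ is not a Pearson vector. Then there are $a_0\in V$ and a finite linear combination $\eta$ of indicators of half-spaces $\{\theta^\top x\le0\}$ such that $H(a)=\mathbf E\eta(X-a)$ has zero gradient and negative definite Hessian at $a_0$.*

*Proof.* For $\theta\ne0$, let $\rho_\theta$ be the density of $\theta^\top X$. By (S),

$$\rho_\theta(s)=|\theta|^{-2}\int_{\theta^\top x\le s}\theta^\top\nabla\rho\,dx,\qquad \rho_\theta'(s)=|\theta|^{-4}\int_{\theta^\top x\le s}\theta^\top(\nabla^2\rho)\theta\,dx.$$

Both functions are jointly continuous in $(\theta,s)$, and $\rho_\theta(s)\to0$ as $|s|\to\infty$. Also $\rho_\theta>0$, because $\rho$ is bounded away from zero on compact sets. Thus $w(\theta,s)=-\rho_\theta'(s)/\rho_\theta(s)$ is continuous, and

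$$w(\lambda\theta,\lambda s)=w(\theta,s)/\lambda,\qquad\lambda\ne0.\tag{5}$$

Suppose that no pair $(a_0,\eta)$ exists. We will derive (2).

*Step 1: an identity at each point.* Fix $a$. The gradient and Hessian of $a\mapsto\mathbf P\{\theta^\top(X-a)\le0\}$ form the pair

$$\big(\rho_\theta(\theta^\top a)\,\theta,\ \rho_\theta'(\theta^\top a)\,\theta\theta^\top\big).$$

Let $J$ be the linear span of these pairs over all $\theta\ne0$. By assumption, the subspace $\{S\mid(0,S)\in J\}$ misses the open cone of negative definite matrices. By separation, it is orthogonal to a nonzero positive semidefinite matrix $\Sigma_a$. The functional $(v,S)\mapsto\langle\Sigma_a,S\rangle$ on $J$ therefore depends only on $v$, and we write it as $-b_a^\top v$. Consequently,

$$(\theta^\top\Sigma_a\theta)\,w(\theta,\theta^\top a)=b_a^\top\theta,\qquad\theta\ne0.\tag{6}$$

We may take $\Sigma_a$ positive definite. Indeed, suppose that $\Sigma_a\theta_0=0$ with $\theta_0\ne0$. For every $v$, the left side of (6) at $\theta_0+\varepsilon v$ is $O(\varepsilon^2)$, so $b_a=0$. Then $w(\theta,\theta^\top a)=0$ on a dense set of $\theta$, and hence for all $\theta\ne0$. In this case we replace $\Sigma_a$ by the identity matrix.

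*Step 2: the modes depend linearly on $\theta$.* Choose $\mu$ whose $i$th coordinate maximizes the density of the $i$th coordinate of $X$. Applying (6) to the coordinate vectors gives $b_\mu=0$. Translate $X$ so that $\mu=0$. Then $w(\theta,0)=0$ for all $\theta\ne0$. For $a\ne0$, equation (6) now shows that $b_a$ is orthogonal to $a^\perp$, so $b_a=\lambda_aa$.

Suppose that $\lambda_a=0$, and choose $\theta_0$ with $\theta_0^\top a=1$. Then $w(\theta_0,1)=0$. By (6), $\lambda_{a'}=0$ for every $a'$ in the hyperplane $\theta_0^\top a'=1$. Take $\theta$ not parallel to $\theta_0$, which is possible since $r\ge2$. The product $\theta^\top a'$ takes all real values on this hyperplane, so $w(\theta,\cdot)\equiv0$. This is impossible for a density.

Hence $0$ is the only critical point of each $\rho_\theta$, and $w(\theta,s)$ has the sign of $s$. Therefore $\lambda_a>0$. Rescaling $\Sigma_a$, we obtain

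$$w(\theta,\theta^\top a)=\frac{\theta^\top a}{\theta^\top\Sigma_a\theta},\qquad a\ne0,\quad\theta\ne0.\tag{7}$$

*Step 3: the matrices $\Sigma_a$ come from one form.* Put $q(\theta)=1/w(\theta,1)$ for $\theta\ne0$. Every affine line missing the origin lies in some hyperplane $\{\theta\mid\theta^\top a=1\}$. By (7), the restriction of $q$ to such a line is a polynomial of degree at most two.

In particular, this holds in each coordinate separately on the cube $(1,2)^r$. By Lagrange interpolation, $q$ equals a polynomial on that cube. Restriction to a generic line shows that its total degree is at most two. Every nonzero point lies on a line that meets the cube and misses the origin. Thus, for all $\theta\ne0$,

$$q(\theta)=\theta^\top G\theta+2g^\top\theta+\gamma.$$

Let $Q$ be the quadratic form with these coefficients. By (5), $w(\theta,s)=s/Q(\theta,s)$ for $s\ne0$. Together with $w(\theta,0)=0$, this gives (2).

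Finally, (7) and continuity give $Q(\theta,\theta^\top a)=\theta^\top\Sigma_a\theta$ for all $\theta$ and all $a\ne0$. Since $r\ge2$, every pair $(\theta,s)$ with $\theta\ne0$ has $s=\theta^\top a$ for some $a\ne0$. Hence $Q(\theta,s)>0$, and $X$ is a Pearson vector. This contradiction proves Proposition 3. □

Next we replace $\eta$ by indicators of cones and adjust the maximum values. A *chamber* of a finite family of hyperplanes is a connected component of the complement of their union.

**Proposition 4.** *Under the hypotheses of Proposition 3, let $0<\alpha_1<\dots<\alpha_k<1$. There are a cube $W\subset V$, a finite family of hyperplanes through $0$, and unions $K_1\subset\dots\subset K_k$ of closures of its chambers with the following property. Each $p_{K_j}$ has maximum $\alpha_j$ on $W$, attained at exactly one point, and this point is interior to $W$.*

*Proof.* Take $a_0,\eta,H$ from Proposition 3. Put $d=\min\{\alpha_1,1-\alpha_k\}/4$ and $T=[\alpha_1-3d,\alpha_k+3d]$. Multiply $\eta$ by a positive constant so that $|\eta|\le d$. Then $0\le t+\eta\le1$ for $t\in T$. Choose a closed cube $W$ centered at $a_0$ on which $\nabla^2H$ is negative definite. In particular, $H(a_0)>\max_{\partial W}H$.

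Let $2\pi\omega(x)$ be the polar angle of $(x_1,x_2)$, and let $\operatorname{fr}$ denote the fractional part. For an integer $M\ge1$ and $t\in T$, define

$$K(t)=\{x\mid\operatorname{fr}(M\omega(x))\le t+\eta(x)\}.$$

For $h\in L^1(V)$, put

$$\varepsilon_M(h)=\sup_{0\le\tau\le1}\left|\int h(x)\big(\mathbf 1\{\operatorname{fr}(M\omega(x))\le\tau\}-\tau\big)\,dx\right|.$$

We have $\varepsilon_M(h)\to0$ as $M\to\infty$. To see this, integrate out all variables except $\omega$, obtaining a function $\bar h\in L^1[0,1]$. The factor in parentheses is bounded by $1$ and has mean zero on each interval $[i/M,(i+1)/M]$. For continuous $\bar h$, the integral is thus bounded by its modulus of continuity at $1/M$. The general case follows by density. Since $\varepsilon_M$ is $1$-Lipschitz on $L^1$, the convergence is uniform on compact subsets of $L^1$.

By (S), $a\mapsto\rho(\cdot+a)$ is a $C^2$ map into $L^1$. Consider the functions

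$$\mathbf 1_D\,\partial^\beta\rho(\cdot+a),\qquad a\in W,\quad|\beta|\le2,$$

where $D$ runs over the finitely many level sets of $\eta$. They form a compact subset of $L^1$. It follows that

$$\sup_{t\in T}\|p_{K(t)}-t-H\|_{C^2(W)}\to0\qquad(M\to\infty).$$

Fix a large $M$. For every $t\in T$, the function $p_{K(t)}$ is then strictly concave on $W$ and has an interior maximum point. Moreover, its maximum $\alpha(t)$ satisfies $|\alpha(t)-t|\le2d$. The function $\alpha(t)$ is nondecreasing. It is continuous, because $p_{K(t)}(a)$ is jointly continuous. Hence there are $t_1<\dots<t_k$ in $T$ with $\alpha(t_j)=\alpha_j$.

The boundaries of the sets $K(t_j)$ lie in finitely many hyperplanes through $0$: those defining $\eta$, and those corresponding to finitely many values of $\omega$. Let $K_j$ be the union of the closures of the chambers contained in $K(t_j)$. These sets are nested, and $K_j$ differs from $K(t_j)$ by a null set. This proves Proposition 4. □

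## 3. CONVERGENCE AND DIVERGENCE OF THE SAMPLE APPROXIMATION

We use the following known result. Its general version also requires compactness of $U$, measurability of $\Psi$, and lower semicontinuity in $u$, all of which hold here.

**Theorem 1** ([4]; see [3, Theorem 1]). *Suppose that for every $\varepsilon>0$ there are $u\in U$ and $\psi\in\mathbb R$ with*

$$|\psi-\psi^*|\le\varepsilon,\qquad P_\psi(u)>\alpha.\tag{8}$$

*Then, almost surely, $\psi_N\to\psi^*$ and all limit points of $\{u_N\}$ are optimal in* (1).

The next proposition turns a local maximum of a probability into actual divergence.

**Proposition 5.** *Let $K\subset\mathbb R^m$ be a finite union of polyhedral cones such that $a\mapsto\mathbf 1_K(X-a)$ is continuous in mean square on $V$. Put $p(a)=\mathbf P\{X-a\in K\}$, and let $p_N(a)$ be the corresponding frequency. Suppose that $a_0$ maximizes $p$ on a polytope $W\subset V$ and that $p(a_0)=\alpha\in(0,1)$.*

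(a) *For some $\delta>0$,*

$$\liminf_{N\to\infty}\mathbf P\{p_N(a)<\alpha\text{ for all }a\in W\text{ with }|a-a_0|\le\delta\}\ge1/4.$$

(b) *If $a_0$ is the only maximum point, then $\mathbf P\{\max_Wp_N<\alpha\}\to1/2$.*

*Proof.* The translates of $K$ are Boolean combinations of a fixed number of half-spaces. They form a Vapnik–Chervonenkis class, and hence a Donsker class [16, Sections 2.5 and 2.6]. Thus $\sup|p_N-p|\to0$ in probability, and $Z_N=\sqrt N(p_N-p)$ is asymptotically equicontinuous. In particular, for every $\varepsilon>0$ there is $\delta>0$ with

$$\limsup_{N\to\infty}\mathbf P\Big\{\sup_{|a-a_0|\le\delta}|Z_N(a)-Z_N(a_0)|>\varepsilon\Big\}\le\varepsilon.$$

If this supremum is at most $\varepsilon$ and $Z_N(a_0)<-\varepsilon$, then $p_N<p\le\alpha$ on the part of $W$ within distance $\delta$ of $a_0$. The lower limit of the probability of this event is at least $\mathbf P\{Z<-\varepsilon\}-\varepsilon$, where $Z\sim\mathcal N(0,\alpha(1-\alpha))$. This bound tends to $1/2$ as $\varepsilon\to0$, which gives (a).

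In case (b), $p$ is bounded away from $\alpha$ on the rest of $W$. There $p_N<\alpha$ holds with probability tending to one, so the lower limit in (b) is at least $1/2$. The upper limit is at most $\lim\mathbf P\{Z_N(a_0)<0\}=1/2$. This proves Proposition 5. □

**Theorem 2.** *Let* (S) *hold with $\Lambda=V$ and $2\le r<m$, and suppose that $X$ is not a Pearson vector. For any $0<\alpha_1<\dots<\alpha_k<1$, there are $U,Y,f$, with $C=0$ and $c_1=0$, such that at each level $\alpha=\alpha_j$ problem* (1) *has an optimal strategy interior to $U$, and*

$$\lim_{N\to\infty}\mathbf P\{\psi_N\ge\psi^*+1\}=\frac12.$$

*For every $u$, the Follower's solution is almost surely unique. If $A_2$ is injective, the Leader's optimal strategy at each $\alpha_j$ is unique as well.*

*Proof.* Take $W$ and $K_1,\dots,K_k$ from Proposition 4. Let $\theta_i\in V$ be normals of the hyperplanes. Identify each chamber with its sign vector $\sigma=(\operatorname{sign}\theta_i^\top x)_i$. Let $j(\sigma)$ be the least $j$ for which this chamber lies in $K_j$, or $k+1$ if there is no such $j$. Since $r<m$, there is a unit vector $e\perp V$. Define

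$$y_\sigma=-\sum_i\sigma_i\theta_i+j(\sigma)e,\qquad Y=\operatorname{conv}\{y_\sigma\mid\sigma\text{ is a chamber}\},\qquad f=e.$$

For $v\in V$,

$$v^\top y_\sigma\ge-\sum_i|\theta_i^\top v|,$$

with equality exactly when $v$ lies in the closure of the chamber $\sigma$. The Follower's optimal set for the cost $v$ is therefore the convex hull of these $y_\sigma$. It is a single point when $v$ lies on none of the hyperplanes. Since $f^\top y_\sigma=j(\sigma)$, the loss is an integer in $\{1,\dots,k+1\}$ for $x\in V$, and

$$\Psi(u,x)\le j\iff x+A_2u\in K_j,\qquad j=1,\dots,k.$$

Let $U$ consist of all $u$ such that $-A_2u\in W$ and the orthogonal projection of $u$ onto $\ker A_2$ lies in a fixed cube of that subspace. Then $P_j(u)=p_{K_j}(-A_2u)$, and its maximum over $U$ is $\alpha_j$.

Thus $\psi^*=j$ at level $\alpha_j$. A strategy $u\in U$ is optimal exactly when $-A_2u$ is the maximum point of $p_{K_j}$. Such a strategy exists in the interior of $U$, and it is unique if $A_2$ is injective. Finally, $\psi_N\ge j+1$ exactly when the frequency of $\{X-a\in K_j\}$ is below $\alpha_j$ for all $a\in W$. Proposition 5(b) applies because hyperplanes of $V$ have probability zero. This proves Theorem 2. □

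**Remark 2.** The constant $1/2$ cannot be increased. In any problem (1) with optimal strategy $u^*$, the inequality $\psi_N>\psi^*$ forces the frequency of $\{\Psi(u^*,X)\le\psi^*\}$ to be below $\alpha$. This event has probability at most $1/2+o(1)$. Note also that $\{\psi_N\to\psi^*\}$ is invariant under finite permutations of the sample. By the Hewitt–Savage law, it has probability zero in Theorem 2.

**Theorem 3.** *Under assumption* (S), *the pair $(A_2,X)$ is regular if and only if one of the following holds:*

(i) $V=\mathbb R^m$;

(ii) *$\Lambda=V$ and $r=1$;*

(iii) *$\Lambda=V$ and $X$ is a Pearson vector.*

*In these cases, whenever* (1) *has an interior optimal strategy, almost surely $\psi_N\to\psi^*$ and all limit points of $\{u_N\}$ are optimal.*

*Proof. Sufficiency.* Let $u^*$ be an interior optimal strategy, and put $\ell=f+Cu^*$. Call a vertex $y$ of $Y$ *good* if $c_1^\top u^*+\ell^\top y\le\psi^*$. Let $K\subset\mathbb R^m$ be the set of cost vectors for which some good vertex is optimal. It is a finite union of polyhedral cones, and $\Psi(u^*,x)\le\psi^*$ exactly when $x+A_2u^*\in K$. Since $Y$ is bounded, there is a constant $\kappa$ such that

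$$x+A_2u\in K\ \Longrightarrow\ \Psi(u,x)\le\psi^*+\kappa|u-u^*|.\tag{9}$$

Put $p(a)=\mathbf P\{X-a\in K\}$ for $a\in V$, and let $a^*=-A_2u^*$. If $p(a^*)>\alpha$, then (8) holds with $(u^*,\psi^*)$. Otherwise $p(a^*)=\alpha$. The map $A_2\colon\mathbb R^n\to V$ is open, and $u^*$ is interior. By (9), condition (8) will follow once we show that $a^*$ is not a local maximum point of $p$.

In case (iii), apply Proposition 1 to $K\cap V$. In case (ii), $K\cap V$ is a half-line because $0<\alpha<1$, so $p$ is strictly monotone.

In case (i), $K$ is neither empty nor all of $\mathbb R^m$, so $\ell\ne0$. Let $y$ be optimal for a cost $v$, and let $y'$ be optimal for $v+t\ell$ with $t>0$. Adding the two optimality inequalities gives $\ell^\top y'\le\ell^\top y$. Hence $K\subset K-t\ell$. For fixed $v$ and large $t$, the optimal vertices for $v+t\ell$ minimize $\ell^\top y$ and are therefore good. Thus every line parallel to $\ell$ through the nonempty open complement of $K$ meets $K$ in a half-line. By Fubini's theorem, $(K-t\ell)\setminus K$ has positive measure for every $t>0$. The density is positive, so $p(a^*-t\ell)>p(a^*)$.

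Theorem 1 now applies in all three cases.

*Necessity.* If $\Lambda=V$ and none of (i)–(iii) holds, use Theorem 2. Suppose that $\Lambda\ne V$. Since $\Lambda+V=\Lambda$, some point $x_0\in\Lambda$ is outside $V$. Choose a unit vector $e\perp V$ with $e^\top x_0>0$ and a nonzero $\theta\in V$. Put

$$Y=\operatorname{conv}\{0,e+\theta,e-\theta\},\qquad f=e,\qquad C=0,\qquad c_1=0.$$

The loss equals $0$ if $x+A_2u$ lies in $K=\{v\mid|\theta^\top v|\le e^\top v\}$, and equals $1$ otherwise. For $a\in V$,

$$p(a)=\mathbf P\{|\theta^\top X-\theta^\top a|\le e^\top X\}.$$

The forms $(e\pm\theta)^\top x$ are nonconstant on $\Lambda$, so the continuity hypothesis of Proposition 5 holds. The function $p$ depends only on $\theta^\top a$ and tends to zero as $|\theta^\top a|\to\infty$. The line $x_0+\mathbb R\theta\subset\Lambda$ meets both the interior and the complement of $a+K$, so $0<p(a)<1$. Hence $p$ attains a maximum $\alpha\in(0,1)$ at some point $a_0=-A_2u_0$.

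Let $U$ be a sufficiently small cube centered at $u_0$. At level $\alpha$, the strategy $u_0$ is optimal and $\psi^*=0$. By Proposition 5(a), $\liminf\mathbf P\{\psi_N=1\}\ge1/4$. This proves Theorem 3. □

Theorem 3 and Proposition 2 give a characterization of the normal law.

**Corollary 1.** *Let* (S) *hold with $\Lambda=V$ and $2\le r<m$.*

(a) *Suppose that $X$ has finite moments of all orders, or has independent coordinates in some basis of $V$. Then $(A_2,X)$ is regular if and only if $X$ is normal.*

(b) *Suppose that $X$ is centrally symmetric. Then $(A_2,X)$ is regular if and only if $X$ has a normal or a multivariate Student law.*

## 4. TWO MODEL PROBLEMS

The experiments in [3] use two independent uniform costs. Such a law does not satisfy (S), but it admits an explicit analogue of Theorem 2 at any one prescribed level $\alpha$.

Let $\xi$ be uniform on $[-1,1]^2$. Put $X=(\xi_1,\xi_2,0)$, $A_2u=(u_1,u_2,0)$, $f=(0,0,1)$, $C=0$, and $c_1=0$. Let $U=[-h,h]^2$ with $h=\alpha/(2-\alpha)$. Let $Y$ be the convex hull of the eight points

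$$(\pm1,0,1),\qquad(0,\pm1,1),\qquad\frac{(\pm1,\pm1,0)}{2-\alpha}.$$

Write $v=u+\xi$. The loss is $1$ on the two disjoint events $|v_2|<(1-\alpha)|v_1|$ and $|v_1|<(1-\alpha)|v_2|$, and is $0$ otherwise. Since $(1-\alpha)(1+h)=1-h$, the first event has probability

$$(1-\alpha)\mathbf E|v_1|=(1-\alpha)(1+u_1^2)/2.$$

The second event is symmetric. Therefore

$$P_0(u)=\alpha-\frac{1-\alpha}{2}|u|^2.$$

The unique optimal strategy is the center of $U$, and $\psi^*=0$. By Proposition 5(b), $\mathbf P\{\psi_N=1\}\to1/2$. If $\xi$ is replaced by a nondegenerate normal vector, Theorem 3 shows that no choice of the polytopes and the loss coefficients produces divergence with an interior optimum.

The second problem shows that interiority cannot be omitted, even for normal noise. Take $m=n=1$, $Y=[0,1]$, $A_2=f=1$, and $C=c_1=0$, as in the example of [3, Section 2]. Let $U=[-1,0]$, and let $X$ be standard normal. The function $P_0(u)=\mathbf P\{X+u\ge0\}$ attains its maximum $1/2$ only at the endpoint $u=0$. At $\alpha=1/2$, we again have $\psi^*=0$ and $\mathbf P\{\psi_N=1\}\to1/2$.

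## CONCLUSION

Under assumption (S), we have found all pairs $(A_2,X)$ for which the exceptional reliability levels of [3] never occur at an interior optimum. When the noise and the Leader's shifts fill the same proper subspace of dimension at least two, these pairs are given exactly by the Pearson vectors. For every other law in that case, any finite set of levels can be made exceptional, with the largest possible limiting probability of failure.

Propositions 3 and 4 use the smoothness of the density, and Proposition 3 also uses its positivity. The classification without these assumptions remains open.
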